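# A Short Proof of the Existence Conditions for Decision-Corrected Fluid Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who sizes a newsvendor network by fluid approximation replaces random demand with a single arrival-rate profile. Er and Liu (2025) characterized when some profile leads to the capacities that are optimal under the true demand distribution. Their proofs work through the Karush–Kuhn–Tucker (KKT) system of the fluid program.

We derive their conditions from one elementary observation: in a single period, each unit of demand goes to its cheapest option. This proves their characterization of universal existence in a few lines, without a duality theorem. Splitting the capacity cost among the periods reduces their distribution-dependent characterization to the same observation. We also replace their weak-convergence argument for general demand by an exact reduction to deterministic demand. Ties and zero costs are allowed.

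**Key words:** Fluid Approximation, Newsvendor Network, Point Forecast, Capacity Sizing

## 1. Introduction

A newsvendor who pays $c>0$ per unit stocked and $p>c$ per unit of lost demand should stock the $(1-c/p)$-quantile of demand. A newsvendor who treats a point forecast as certain stocks the forecast. The quantile is therefore a forecast that leads to the right decision.

With several resource pools, customer classes and periods, the capacity problem becomes

$$
\min_{b\ge0}\ Tc^\top b+\mathbb E\sum_{t=1}^T\ell(b,D_t), \tag{P1}
$$

where $\ell(b,d)$ is the least lost-demand penalty that capacities $b$ can achieve against demand $d$. Fluid approximation solves (P1) with a deterministic profile in place of $(D_1,\dots,D_T)$. In a network, it can happen that no profile leads to the right decision.

### 1.1. The existence conditions of Er and Liu

The main result of Er and Liu (2025) determines when such a profile exists. Their Theorem 2 gives a condition on the network for universal existence, and their Theorem 3 gives a condition for a particular optimal capacity vector. Two supporting results, their Theorems 1 and 5, connect deterministic, finitely supported and general bounded demand.

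### 1.2. Why another proof?

Er and Liu first derive a KKT system with two families of multipliers and four complementarity conditions. They then work through it separately for each of the four implications in Theorems 2 and 3. Yet both theorems end in the same comparison, which asks whether a pool offers the cheapest way to handle some class. This suggests a question:

***Can both characterizations be read off from a problem that is solvable by inspection?***

They can. Our contributions are the following.

- We solve the one-period fluid problem in closed form (Lemma 1). Both directions of Theorem 2 are the equality case of the resulting bound.
- We obtain Theorem 3 by applying Lemma 1 in each period. Linear programming duality enters once, to divide the capacity cost among the periods.
- We show that every bounded distribution can be replaced by a deterministic demand sequence without creating a new optimal capacity vector (Lemma 2). This gives Theorems 1 and 5 of Er and Liu together, with no passage to a limit.

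Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results, keeping Er and Liu's numbers for Theorems 1–3. Section 5 concludes. Appendix A contains the complete proofs of the two characterizations. Appendix B treats general distributions and is not used in Appendix A.

## 2. Literature Review

### 2.1. Point forecasts for capacity decisions

Problem (P1) is a newsvendor network in the sense of Van Mieghem and Rudi (2002), and it is the fluid staffing model of Harrison and Zeevi (2005). Wallace (2000) points out that varying the data of a deterministic model need not reveal the solution of the stochastic one. Homem-de-Mello et al. (2024) give conditions under which one scenario does suffice for a two-stage linear program. Er and Liu (2025) show that one scenario can fail in a newsvendor network.

The paper of Er and Liu is the closest work, and we know of no other proof of its theorems. The conditions below are theirs, as is the construction of a profile by loading each pool fully on one job. The prices in our one-period bound also appear, as dual variables, in their sufficiency proofs. Our simplification is to notice that the bound is attained for every demand vector, so that it also gives necessity, and that it can be reused period by period.

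### 2.2. Decomposition and discretization methods

*Cost splitting.* Copying a shared variable and pricing the constraints that link the copies is standard. See Guignard and Kim (1987) and Rockafellar and Wets (1991).

*Exact discretization.* Lemma 2 uses the upper bound of Edmundson (1957) and Madansky (1959), which moves probability to the vertices of a cell. We choose cells on which the recourse cost of an optimal decision is affine, as in the adaptive partition methods of Song and Luedtke (2015) and Ramirez-Pico and Moreno (2020). Those methods collapse each cell to its mean, which can enlarge the optimal set. Moving probability to the vertices cannot. The last step of the lemma uses the stability of the optimal set under small changes of finitely many probabilities, as in Shapiro and Homem-de-Mello (2000).

## 3. Two-Stage Capacity Model

### 3.1. Problem setup

There are $n$ customer classes, $m$ resource pools and $k$ jobs. One unit of job $j$ serves one unit of class $i(j)$ and uses $a_j>0$ units of pool $h(j)$. The only nonzero entries of the matrices $R\in\mathbb R^{n\times k}$ and $A\in\mathbb R^{m\times k}$ are $R_{i(j),j}=1$ and $A_{h(j),j}=a_j$. Every class and every pool has at least one job. Capacity costs are $c\in\mathbb R^m_+$ and penalties are $p\in\mathbb R^n_+$. For $b\in\mathbb R^m_+$ and $d\in\mathbb R^n_+$, let

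$$
\ell(b,d)=\min\{p^\top(d-Rx):\ x\ge0,\ Ax\le b,\ Rx\le d\}.
$$

Write $H(b)=\{h:b_h>0\}$ for the set of procured pools. For a bounded distribution $\mathcal D$ of $(D_1,\dots,D_T)$, let $S(\mathcal D)$ be the set of minimizers of (P1).

### 3.2. Fluid approximation and corrected arrival rates

For a profile $\boldsymbol\lambda\in(\mathbb R^n_+)^T$, let $S(\boldsymbol\lambda)$ be the set of minimizers of

$$
\min_{b\ge0}\ Tc^\top b+\sum_{t=1}^T\ell(b,\lambda_t). \tag{P2}
$$

We say that $\boldsymbol\lambda$ *reproduces* $b$ if $b\in S(\boldsymbol\lambda)$. A *demand outcome* is a deterministic sequence $\boldsymbol D\in(\mathbb R^n_+)^T$ of any length $T\ge1$, and $S(\boldsymbol D)$ is defined in the same way.

The *pooled demand* is $X=D_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$ and independent of demand. The objective of (P1) is $T$ times

$$
J_X(b)=c^\top b+\mathbb E\,\ell(b,X). \tag{1}
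$$

Thus the optimal set depends only on the law of $X$. In particular, a constant profile has the same optimal set at every length. The pooled laws of demand outcomes are exactly the finitely supported laws with rational probabilities. This is the scenario expansion of Er and Liu.

A tie-breaking rule selects one vector $b^*(\boldsymbol\lambda)\in S(\boldsymbol\lambda)$. As is implicit in Er and Liu, its choice for a constant profile does not depend on the length.

**Definition 1 (Decision-corrected arrival rate).** A profile $\boldsymbol\lambda$ with the same horizon as $\mathcal D$ is *decision-corrected* for $\mathcal D$ if $b^*(\boldsymbol\lambda)\in S(\mathcal D)$. It is *weakly decision-corrected* if $S(\boldsymbol\lambda)\cap S(\mathcal D)\neq\emptyset$.

## 4. Existence of Decision-Corrected Arrival Rates

An example of Er and Liu shows the obstruction.

**Example 1 (A flexible pool that no forecast buys).** Pool 1 serves class 1, pool 3 serves class 2, and pool 2 serves both. Let all $a_j=1$, $c=(4,6,5)$, $p=(30,32)$ and $T=1$. Demand is $(3,0)$ or $(0,3)$ with equal probability, and the optimal capacity vector is $(0,3,0)$. Under any known demand, however, the two classes can be served at unit costs 4 and 5. The fluid model therefore never pays 6 for pool 2. ∎

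In one period, this is the only obstruction. For capacity costs $y\in\mathbb R^m_+$, the cheapest way to handle a unit of class $i$, by losing it or by serving it, costs

$$
q_i(y)=\min\Big\{p_i,\ \min_{j:\,i(j)=i}a_jy_{h(j)}\Big\}.
$$

Call job $j$ *efficient at $y$* if $a_jy_{h(j)}=q_{i(j)}(y)$. In the notation of Er and Liu, this says

$$
(A^\top y)_j=\min_{j':\,i(j')=i(j)}(A^\top y)_{j'}
\qquad\text{and}\qquad
(A^\top y)_j\le p_{i(j)}. \tag{2}
$$

Let $E(y)$ be the set of pools that have an efficient job. Every pool with $y_h=0$ belongs to $E(y)$, since its jobs cost nothing.

**Lemma 1 (One-period fluid model).** *Let $y,b^*\in\mathbb R^m_+$. There is a $d\in\mathbb R^n_+$ for which $b^*$ minimizes $y^\top b+\ell(b,d)$ over $b\ge0$ if and only if $H(b^*)\subseteq E(y)$.*

The demand $d$ is explicit: devote each procured pool entirely to one of its efficient jobs, and let $d$ be the demand served.

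### 4.1. Universal existence

We first reduce random demand to deterministic demand.

**Lemma 2 (Exact deterministic replacement).** *For every bounded distribution $\mathcal D$, there is a demand outcome $\boldsymbol D$, possibly of a different length, with $S(\boldsymbol D)\subseteq S(\mathcal D)$.*

Because the whole set $S(\boldsymbol D)$ is optimal for $\mathcal D$, it does not matter how ties are broken.

**Theorem 1 (Reduction to constant rates; Er and Liu, Theorems 1 and 5).** *The following are equivalent.*

- **(A)** *For every $T$, every bounded distribution has a decision-corrected profile.*
- **(B)** *For every $T$, every finitely supported distribution has a decision-corrected profile.*
- **(C)** *Every demand outcome has a constant decision-corrected profile.*

*The same holds with "weakly decision-corrected" throughout.*

We now state the main theorem. Its proof uses only Lemma 1.

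**Theorem 2 (Characterization of universal existence; Er and Liu, Theorem 2).** *For any network $(A,R,c,p)$, the following are equivalent.*

- **(A)** *For every demand outcome $\boldsymbol D$, every $b\in S(\boldsymbol D)$ is reproduced by a constant profile of the same length.*
- **(B)** *If $b_h>0$ for some outcome $\boldsymbol D$ and some $b\in S(\boldsymbol D)$, then pool $h$ has a job $j$ satisfying (2) with $y=c$.*

The proof works one capacity vector at a time. The theorem therefore remains true if both statements range over the optimal vectors of all bounded distributions, or only over those selected by a tie-breaking rule. For random demand, we obtain the following.

**Corollary 1 (Universal existence under random demand).**

1. *Theorem 2(B) holds if and only if, for every $T$ and every finitely supported $\mathcal D$ with rational probabilities, every $b\in S(\mathcal D)$ is reproduced by a profile of length $T$.*
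2. *Every bounded distribution, on every horizon, has a weakly decision-corrected profile if and only if every outcome $\boldsymbol D$ has some $b\in S(\boldsymbol D)$ with $H(b)\subseteq E(c)$. In particular, Theorem 2(B) is sufficient.*

**Remark 1 (Ties).** Suppose that all $c_h>0$ and that each class has a unique cheapest option. The equality case of (3) below then determines both $x$ and $b=Ax$. Each constant profile has a single optimal vector, so by Theorem 1 the word "weakly" can be dropped from Corollary 1.

In general, the qualifications in the corollary are needed. To see this, change the costs in Example 1.

- With $c=(1,1,1)$, every pool is in $E(c)$, and $(0,3,0)$ is the unique stochastic optimum. A rule that answers the forecast $(d_1,d_2)$ with $(d_1,0,d_2)$ never selects it. So Theorem 2(B) is not sufficient under an arbitrary rule.
- With $c=(1,2,1)$, the vector $(0,3,0)$ is optimal for the outcome $((3,0),(0,3))$, so Theorem 2(B) fails. Yet replacing $b$ by $(b_1+b_2,0,b_2+b_3)$ never raises the cost, so corrected profiles always exist. Necessity thus refers to reproducing *every* optimal vector, as in Theorem 2(A).

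### 4.2. Distribution-dependent existence

We now fix the horizon $T$ and let the profile vary over time.

**Definition 2 (Fluid-correctable decision set; Er and Liu).** A vector $b\in\mathbb R^m_+$ lies in $\mathcal B$ if there are $y_1,\dots,y_T\in\mathbb R^m_+$ such that:

- **(B1)** $\sum_ty_t\le Tc$;
- **(B2)** $\sum_ty_{t,h}=Tc_h$ for every $h\in H(b)$;
- **(B3)** whenever $y_{t,h}>0$, pool $h$ has a job satisfying (2) with $y=y_t$.

Conditions (B1) and (B2) divide the capacity cost among the periods. Condition (B3) says that every pool belongs to $E(y_t)$ for every $t$.

**Theorem 3 (Characterization for a given decision; Er and Liu, Theorem 3).** *For any $b^*\in\mathbb R^m_+$, and in particular for any $b^*\in S(\mathcal D)$, the following are equivalent.*

- **(A)** *Some profile of length $T$ reproduces $b^*$.*
- **(B)** *$b^*\in\mathcal B$.*

The profile comes from Lemma 1 with costs $y_t$ in period $t$. For instance, take the network of Example 1 with $T=2$ and $b^*=(0,3,0)$. The costs $y_1=(6,6,0)$ and $y_2=(0,6,6)$ satisfy (B1)–(B3) and give the profile $((3,0),(0,3))$.

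**Remark 2 (Unprocured pools).** Optimal multipliers need not satisfy (B3) at a pool with $b^*_h=0$. In the instance above, $y_1=(8,6,0)$ and $y_2=(0,6,6)$ are also optimal multipliers, but they violate (B3) at pool 1. The necessity proof of Er and Liu passes over this case. The last step of our proof handles it by lowering such prices.

## 5. Conclusion

A one-period fluid model can be made to buy a capacity vector exactly when each procured pool is a cheapest option for some class. Applied to the true capacity costs, this fact is Er and Liu's universal condition. Applied to a division of those costs among the periods, it is their distribution-dependent condition. General bounded demand reduces exactly to deterministic demand. We have not revisited their consistency theorem or their numerical study.

## Appendix A: Proofs of the Two Characterizations

**Proof of Lemma 1.** Put $q=q(y)$, so that $A^\top y\ge R^\top q$ and $p\ge q$. Whenever $x\ge0$, $Ax\le b$ and $Rx\le d$,

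$$
\begin{aligned}
y^\top b+p^\top(d-Rx)&\ \ge\ y^\top Ax+p^\top(d-Rx)\\
&\ \ge\ q^\top Rx+q^\top(d-Rx)\ =\ q^\top d .
\end{aligned}\tag{3}
$$

Sending each class to a cheapest option and buying $b=Ax$ costs exactly $q^\top d$. Hence $(b,x)$ is optimal if and only if both inequalities are tight.

Suppose $H(b^*)\subseteq E(y)$. For each $h\in H(b^*)$, choose an efficient job $j$ of pool $h$ and set $x_j=b^*_h/a_j$. Set the other entries of $x$ to zero, and let $d=Rx$. Then both inequalities are tight at $(b^*,x)$.

Conversely, suppose $(b^*,x)$ is optimal for some $d$, and let $b^*_h>0$. If $y_h=0$, then $h\in E(y)$. Otherwise, tightness of the first inequality gives $(Ax)_h=b^*_h>0$, so $x_j>0$ for some job $j$ of pool $h$. Tightness of the second makes this job efficient. ∎

**Proof of Theorem 2.** For the constant profile $(d,\dots,d)$, the objective of (P2) is $T[c^\top b+\ell(b,d)]$. By Lemma 1 with $y=c$,

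$$
b\text{ is reproduced by a constant profile}\iff H(b)\subseteq E(c). \tag{4}
$$

Statement (A) asserts the left side for every $b$ that is optimal for some outcome. Statement (B) asserts the right side for the same vectors. ∎

For Theorem 3 we use linear programming duality in the following form (Bertsimas and Tsitsiklis 1997, Chapter 4). If $v^*$ minimizes an affine function $f$ over $\{v\in P:Gv\le0\}$, where $P$ is a polyhedron, then for some $y\ge0$ it minimizes $f(v)+y^\top Gv$ over $P$.

**Proof of Theorem 3.** For any $y_1,\dots,y_T$, the objective of (P2) equals

$$
\Big(Tc-\sum_ty_t\Big)^{\!\top}b+\sum_t\big[y_t^\top b+\ell(b,\lambda_t)\big]. \tag{5}
$$

The vector $b^*$ minimizes the first term over $b\ge0$ exactly when (B1) and (B2) hold for $b^*$.

**(B) ⇒ (A).** By (B3) and Lemma 1, we can choose each $\lambda_t$ so that $b^*$ minimizes the $t$-th bracket. Then $b^*$ minimizes every term of (5), and hence the sum.

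**(A) ⇒ (B).** Give each period its own copy $b_t$ of the capacity vector. That is, write (P2) as the minimization of $Tc^\top b+\sum_tp^\top(\lambda_t-Rx_t)$ over nonnegative $b,b_t,x_t$ subject to

$$
Ax_t\le b_t,\qquad Rx_t\le\lambda_t,\qquad b_t\le b\qquad(t=1,\dots,T).
$$

This program has an optimal solution with $b=b_1=\dots=b_T=b^*$. Dualize the constraints $b_t\le b$. For some $y_1,\dots,y_T\ge0$, that solution minimizes

$$
\Big(Tc-\sum_ty_t\Big)^{\!\top}b+\sum_t\big[y_t^\top b_t+p^\top(\lambda_t-Rx_t)\big]
$$

under the remaining constraints, which do not link the terms. So $b^*$ minimizes each term of (5). This gives (B1) and (B2), and Lemma 1 gives $H(b^*)\subseteq E(y_t)$ for every $t$.

Any pool $h\notin E(y_t)$ therefore has $b^*_h=0$. Lower $y_{t,h}$ until one of its jobs becomes efficient, that is, to $\max_{j:\,h(j)=h}q_{i(j)}(y_t)/a_j$. This preserves (B1) and (B2). It leaves $q(y_t)$ unchanged, so it does not affect the other pools. Doing this for every such pair $(t,h)$ gives (B3). ∎

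## Appendix B: From Bounded Distributions to Deterministic Demand

We use two textbook facts (Bertsimas and Tsitsiklis 1997, Chapters 4 and 5).

- **(F1)** Where it is finite, the value of a linear minimization problem is a maximum of finitely many linear functions of the right-hand side. Hence $\ell$ is such a maximum on $\mathbb R^m_+\times\mathbb R^n_+$.
- **(F2)** Each point of a polyhedron in the nonnegative orthant is a convex combination of its finitely many vertices plus a recession direction.

**Proof of Lemma 2.** Let the pooled demand $X$ take values in a box $K\subset\mathbb R^n_+$. By (F1), $J_X$ is continuous. Demand in $K$ can use only a bounded amount of each pool, and capping $b$ at that amount does not raise the cost. So $J_X$ has a minimizer $\bar b$.

*Step 1: Finite support.* By (F1), $K$ is a finite union of polytopes, and hence of simplices, on each of which $\ell(\bar b,\cdot)$ is affine. Given $X$, take the first simplex containing it. Let $X'$ be a random vertex of this simplex, with probabilities equal to the barycentric coordinates of $X$. Then $X'$ has finite support and $\mathbb E[X'\mid X]=X$. Since $\ell(b,\cdot)$ is convex, $J_{X'}\ge J_X$ everywhere. By the choice of simplices, equality holds at $\bar b$. Every minimizer $b$ of $J_{X'}$ thus satisfies

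$$
J_X(b)\le J_{X'}(b)\le J_{X'}(\bar b)=J_X(\bar b),
$$

and so lies in $S(\mathcal D)$.

*Step 2: Rational probabilities.* Minimizing $J_{X'}$ is a linear program in $b$ and one allocation per support point, and the probabilities enter only its objective. The allocations are bounded. By (F2), each feasible point is therefore a convex combination of vertices plus extra capacity $\beta\ge0$. It is optimal exactly when the vertices used are optimal and $c^\top\beta=0$.

There are finitely many vertices, so a small enough change of the probabilities creates no new optimal vertex, and hence no new optimal solution. Choose the new probabilities to be rational. The resulting law is the pooled law of an outcome $\boldsymbol D$, and $S(\boldsymbol D)\subseteq S(\mathcal D)$. ∎

**Proof of Theorem 1.** The argument is the same for both notions in Definition 1. Clearly (A) implies (B). Given (B) and an outcome $\boldsymbol D$, apply (B) with $T=1$ to the pooled law of $\boldsymbol D$, and repeat the resulting rate in every period. By (1), this proves (C). Given (C) and a bounded $\mathcal D$ with horizon $T$, take $\boldsymbol D$ from Lemma 2. Its constant corrected rate, repeated $T$ times, is corrected for $\mathcal D$ because $S(\boldsymbol D)\subseteq S(\mathcal D)$. This proves (A). ∎

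**Proof of Corollary 1.** A distribution as in part 1 has the same pooled law as some outcome, so Theorem 2(A) implies the stated property. Conversely, apply that property with $T=1$ to the pooled law of an outcome and repeat the rate. This gives Theorem 2(A), so part 1 follows from Theorem 2. By (4), the condition on outcomes in part 2 is the weak form of Theorem 1(C), which is equivalent to the weak form of Theorem 1(A). ∎
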